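\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cM{\mathcal{M}}
\def\cL{\mathcal{L}}
\def\cJ{\mathcal{J}}
\def\cT{\mathcal{T}}
\def\cW{\mathcal{W}}
\def\cF{\mathcal{F}}
\def\cB{\mathcal{B}}
\def\sG{\mathsf{G}}
\def\eps{\varepsilon}
\def\rs{\rho_\star}
\def\rlin{\rho_{\mathrm{lin}}}

\title{Quadratic or nothing: exactness of Lyapunov functions and static feedback for linear impulsive, switched and sampled-data systems with nondegenerate multiplicative noise}
\author{Claude}
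\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For deterministic switched linear systems, richer Lyapunov functions remove the conservatism of quadratic stability conditions, and in discrete time a controller gains nothing from memory. We show that both facts break down under multiplicative noise, and we determine when. The impulse times are deterministic but unknown, and the control is updated at these times. The noise is assumed to let the state reach every direction, which is the generic case with two or more Wiener processes. First, Lyapunov functions of any form, depending on the present and the past, attain the optimal mean-square rate only if quadratic functions and constant gains do. Without inputs, this happens exactly when the quadratic rate equals the rate of the worst constant dwell-time. Similar criteria are obtained for the minimum dwell-time and for arbitrary switching between drifts. Second, when the transition laws have positive densities that vary continuously, static nonlinear feedback attains the optimal rate only if constant linear gains do. Linear feedback with memory attains it, and some systems cannot be stabilized without memory. Finally, for aperiodic sampled-data loops with a nonzero stabilizing gain and noise acting transitively on nonzero states, Lyapunov functions of the state and the elapsed time are always conservative.
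\end{abstract}

\section{Introduction}

Dwell-time conditions written as linear matrix inequalities (LMIs) are a standard tool for switched and impulsive systems \cite{GC}. Briat \cite{Briat16} extended them to systems with multiplicative noise in the flow and in the jumps, and with deterministic impulse times. His mean-square stability condition is necessary and sufficient under constant dwell-time. Under ranged and minimum dwell-time his conditions are sufficient, and they lead to convex state-feedback designs. Their accuracy is assessed on examples, notably by comparison with the constant dwell-time test. This leaves two questions. When are the conditions exact? When they are not, can better Lyapunov functions or better feedback laws close the gap?

Without noise, the second question has a positive answer. Quadratic functions are conservative \cite{DM}, but converse theorems provide non-quadratic ones \cite{MP,Wirth,BFP}, and polynomial functions give nonconservative LMIs \cite{Chesi}. Constant gains are conservative too \cite{BM}, but Alves Lima, Della Rossa and Girard \cite{ADG} proved that static nonlinear feedback stabilizes every discrete-time switched linear system that can be stabilized with memory.

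We prove that the answer becomes negative when the noise can move the state in every direction.
\begin{itemize}
\item If the quadratic condition is conservative, then so is the whole class of Lyapunov functions, even with nonlinear controllers and arbitrary dependence on the past (Theorem~\ref{th:main}).
\item Exactness is characterized explicitly under ranged dwell-time (Corollary~\ref{cor:ranged}), under minimum dwell-time (Theorem~\ref{th:min}) and under arbitrary switching between drifts (Theorem~\ref{th:sw}). This answers the first question.
\item Under a stronger density assumption, if constant linear gains are not optimal, then neither is the whole class of static Borel feedback laws (Theorem~\ref{th:static}). The conclusion of \cite{ADG} can therefore fail under arbitrarily small noise.
\item For aperiodic sampled-data loops with a nonzero stabilizing gain and noise acting transitively on nonzero states, Lyapunov functions of the state and the elapsed time are never exact (Theorem~\ref{th:sd}).
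\end{itemize}

The reason behind the first result is that a Lyapunov function also certifies stability when the impulse times are chosen by looking at the state. It is classical that feedback can outperform open-loop decisions in the presence of noise \cite{Bertsekas}, and the converse theory of stochastic difference inclusions is accordingly formulated for causal selections \cite{GST,THS}. Our contribution is to show that, under nondegenerate noise, this advantage is strict unless the problem is exactly quadratic. Other stochastic converse theorems concern randomly drawn modes \cite{OM}, or a prescribed impulse sequence on which the Lyapunov operator may depend \cite{Briat27}. Our main tool is an extremal function of the second moment. It adapts Barabanov norms \cite{Barabanov}, their monotone version on cones \cite{GP} and their use in adversarial stabilization \cite{HSL}. The optimal controller it produces is path-dependent, in the spirit of \cite{LD}.

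The results do not concern certificates that depend on future dwell-times or on the law of the state, and continuously updated inputs are not considered. Scalar diffusion matrices, as in the stability analysis examples of \cite{Briat16}, do not provide the required nondegeneracy.

\textbf{Outline:} Section~\ref{sec:pre} introduces the rates, the assumptions and the extremal function. Section~\ref{sec:lyap} deals with Lyapunov functions, Section~\ref{sec:static} with static feedback and Section~\ref{sec:sd} with sampled-data systems.

\textbf{Notations:} The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$, and $|x|_P^2:=x^TPx$. The set of continuous functions $w\ge0$ with $w(sx)=s^2w(x)$ for all $s\in\R$ is $\cW$. An open cone is a nonempty open subset of $\R^n\setminus\{0\}$ invariant under multiplication by nonzero real numbers. Throughout, $n\ge2$.

\section{Preliminaries}\label{sec:pre}

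We consider the impulsive system
\begin{equation}\label{eq:sys}
\begin{aligned}
dx(t)&=Ax(t)\,dt+\textstyle\sum_{i=1}^rE_ix(t)\,dW_i(t),\quad t\ne t_k,\\
x(t_k^+)&=J_kx(t_k)+B_ku_k,\quad k\ge0,
\end{aligned}
\end{equation}
with $x\in\R^n$, $u_k\in\R^m$ and $t_0=0$. The $W_i$ are independent Wiener processes. The pairs $(J_k,B_k)$ are independent copies of a square-integrable random pair $(J,B)$, and are independent of the $W_i$. The case $m=0$ is stability analysis. The model of \cite{Briat16} without continuous input has $r=1$, with $J$ and $B$ affine in scalar noises. The dwell-times $\theta_k=t_{k+1}-t_k$ form an arbitrary deterministic sequence in a compact set $\Theta\subset(0,\infty)$.

Let $\Phi$ be the fundamental solution of the flow. With $y_k=x(t_k)$ and $z_k=(y_k,u_k)$, we have
\begin{equation}\label{eq:dt}
y_{k+1}=H(\theta_k,\omega_k)z_k,
\end{equation}
where the noises $\omega_k$ of the successive steps are independent and identically distributed, and $H(\theta)=\Phi(\theta)[\,J\ \ B\,]$. The main theorems hold for any model \eqref{eq:dt} in which $\Theta$ is a compact metric space and $H(\theta)$ is square-integrable and mean-square continuous in $\theta$.

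The history at step $k$ is $h_k=(y_0,\theta_0,\omega_0,\dots,\theta_{k-1},\omega_{k-1})$. A controller is any rule $u_k=\kappa_k(h_k)$. All functions of $h_k$ are assumed measurable in the noise.

\begin{define}\label{def:rates}
A controller \emph{achieves the rate} $\rho>0$ if, for each $y_0$, $\rho^{-k}\E|y_k|^2$ is bounded uniformly in $k$ and in the dwell-time sequence. A \emph{Lyapunov function of rate} $\rho$ for a controller is a family of real-valued functions $V_k$ such that
\begin{equation}\label{eq:lyap}
V_k(h_k)\ge|y_k|^2,\qquad \E_{\omega_k}V_{k+1}(h_k,\theta,\omega_k)\le\rho V_k(h_k)
\end{equation}
for all $k$, $h_k$ and $\theta\in\Theta$. We write
\begin{itemize}
\item $\rs$ for the infimum of the achievable rates;
\item $\rho_L$ for the infimum of the rates of Lyapunov functions, over all controllers;
\item $\rho_q$ for the same infimum restricted to $u_k=Ky_k$ and $V_k=|y_k|_P^2$.
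\end{itemize}
\end{define}

Clearly $\rs\le\rho_L\le\rho_q$, and mean-square exponential stabilizability means $\rs<1$. For \eqref{eq:sys} with $m=0$ and $\Theta=[T_{min},T_{max}]$, the inequality $\rho_q<1$ is the ranged dwell-time condition of \cite{Briat16}. No regularity, convexity, homogeneity or upper bound is required in \eqref{eq:lyap}.

\begin{assumption}\label{as:1}
There is an orthogonal projector $N$ such that, for every $\theta\in\Theta$, $H(\theta)=H(\theta)N$ almost surely, and $H(\theta)z$ belongs to each open cone with positive probability whenever $Nz\ne0$.
\end{assumption}

The projector allows for singular jumps. We discard inputs that have no effect, so that $N(0,u)\ne0$ for $u\ne0$. We also exclude the trivial case where $N(y,Ky)\equiv0$ for some $K$, in which all the rates vanish. Section~\ref{sec:static} needs the following stronger property, which implies Assumption~\ref{as:1} with $N=I$.

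\begin{assumption}\label{as:2}
For $z\ne0$, the law of $H(\theta)z$ is equivalent to the Lebesgue measure and is continuous in $(\theta,z)$ in total variation.
\end{assumption}

Let $\sG$ be the group generated by the matrices $e^{sE_i}$, $s\in\R$, $1\le i\le r$.

\begin{lemma}\label{lem:support}
\begin{enumerate}[(a)]
\item If $\sG$ acts transitively on the lines of $\R^n$, then $\Phi(\theta)p$ belongs to each open cone with positive probability for all $\theta>0$ and $p\ne0$, and \eqref{eq:sys} satisfies Assumption~\ref{as:1}.
\item If the $E_i$ generate $\R^{n\times n}$ as a Lie algebra, then $\Phi(\theta)$ has a positive density $\varphi_\theta(U)$ on the group $GL_n^+$ of matrices with positive determinant, continuous in $(\theta,U)$. If moreover $[\,J\ \ B\,]z\ne0$ almost surely for each $z\ne0$, then \eqref{eq:sys} satisfies Assumption~\ref{as:2}.
\end{enumerate}
\end{lemma}
\begin{proof}
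Let $\tilde A=A-\frac12\sum_iE_i^2$. By the support theorem \cite{SV}, the support of $\Phi(\theta)$ contains $U(\theta)$ for every solution of $\dot U=(\tilde A+\sum_ia_i(t)E_i)U$, $U(0)=I$, with piecewise constant $a_i$. Large values of the $a_i$ on short intervals near $\theta$ show that it contains $\sG e^{\tilde A\theta}$. Statement (a) follows by conditioning on the jump, with $\ker N=\{z:[\,J\ \ B\,]z=0\text{ a.s.}\}$.

In case (b) we have $\sG=GL_n^+$. H\"ormander's theorem \cite{Hormander}, applied to the forward equation, gives a density that is smooth in $(\theta,U)$. The set $O=\{\varphi_{\theta/2}>0\}$ is open, and it is dense by the first part. Hence $UO^{-1}$ meets $O$ for every $U$, and the convolution identity gives $\varphi_\theta(U)>0$. The law of $\Phi(\theta)p$, $p\ne0$, is therefore equivalent to the Lebesgue measure. It is continuous in total variation with respect to $\theta$ by Scheff\'e's lemma, and with respect to $p$ by continuity of translations in $L^1(GL_n^+)$. Averaging over $p=[\,J\ \ B\,]z$ completes the proof.
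\end{proof}

For $r\ge2$, the Lie algebra condition holds on an open dense set of diffusion matrices. Indeed, it is a Zariski open condition. It holds when $E_2$ has no zero entry and $E_1$ is diagonal, with nonzero trace and distinct differences between diagonal entries. For $n=2$ and $r=1$, the hypothesis of (a) holds when $E_1$ has nonreal eigenvalues.

Suppose that Assumption~\ref{as:1} holds. For $w\in\cW$, the function $(\theta,z)\mapsto\E w(H(\theta)z)$ is continuous and depends on $z$ only through $Nz$. By compactness, each nonzero $w\in\cW$ admits $c_w>0$ such that
\begin{equation}\label{eq:pos}
\E w(H(\theta)z)\ge c_w|Nz|^2\quad\text{for all }\theta,z.
\end{equation}
Let $\cM_\theta(Z):=\E[H(\theta)ZH(\theta)^T]$. The same argument, applied to $(e^Ty)^2$ with $e$ in the unit sphere, gives $0<c\le C$ such that
\begin{equation}\label{eq:two}
c\tr(NZ)I\preceq\cM_\theta(Z)\preceq C\tr(NZ)I\quad\text{for all }\theta\in\Theta,\ Z\succeq0.
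\end{equation}
Every $Z\succeq0$ with leading $n\times n$ block $X$ can be decomposed as
\begin{equation}\label{eq:schur}
Z=Z_K(X)+\diag(0,\Delta),\qquad Z_K(X):=\begin{bmatrix}I\\K\end{bmatrix}X\begin{bmatrix}I\\K\end{bmatrix}^T,\qquad\Delta\succeq0,
\end{equation}
with $K=Z_{21}X^\dagger$. Let $\cF$ be the set of nondecreasing, subadditive, positively homogeneous functions $f$ on the cone of positive semidefinite $n\times n$ matrices, normalized by $f(I)=1$. For $f\in\cF$,
\begin{equation}\label{eq:f}
|f(X)-f(Y)|\le\|X-Y\|,\qquad c\tr(NZ)\le f(\cM_\theta(Z))\le C\tr(NZ).
\end{equation}

\begin{lemma}\label{lem:ext}
Under Assumption~\ref{as:1}, there exist $f\in\cF$ and $\rho>0$ such that
\begin{equation}\label{eq:eig}
\min_K\max_{\theta\in\Theta}f\big(\cM_\theta(Z_K(X))\big)=\rho f(X)\quad\text{for all }X\succeq0.
\end{equation}
Every such pair has $\rho=\rs$, and we call $f$ an \emph{extremal function}. The rate $\rs$ is achieved by a controller $u_k=K_k(\theta_0,\dots,\theta_{k-1})y_k$.
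\end{lemma}
\begin{proof}
Denote the left-hand side of \eqref{eq:eig} by $\cB f(X)$. By \eqref{eq:f}, the minimized quantity is a continuous coercive function of $KX^{1/2}$, so the minimum is attained. The function $\cB f$ is nondecreasing and homogeneous. By \eqref{eq:schur}, the minimum may be taken over all $Z\succeq0$ with leading block $X$, so $\cB f$ is subadditive.

We have $\cB f(I)\ge c\min_K\tr(NZ_K(I))>0$. Comparison with $K=0$ shows that minimizers satisfy $\tr(NZ_K(X))\le(C/c)\tr X$. Hence $\cB$ is Lipschitz for the uniform norm on $\{X\succeq0:\|X\|\le1\}$. The set $\cF$ is convex and, by \eqref{eq:f}, compact for this norm. Schauder's theorem gives a fixed point of $f\mapsto\cB f/\cB f(I)$, which solves \eqref{eq:eig}.

Now let $(f,\rho)$ be any solution. Set $X_0=I$, let $K_k$ be a minimizer at $X_k$, and set $X_{k+1}=\cM_{\theta_k}(Z_{K_k}(X_k))$. Then $\E[y_ky_k^T]\preceq|y_0|^2X_k$ and $\|X_k\|\le(C/c)f(X_k)\le(C/c)\rho^k$. This controller achieves $\rho$.

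Conversely, fix any controller and a $y_0$ with $f(y_0y_0^T)>0$. We may assume that all second moments are finite, since otherwise no rate is achieved. The matrix $Z_k=\E[z_kz_k^T]$ depends only on $\theta_0,\dots,\theta_{k-1}$. Choose $\theta_k$ recursively to maximize $f(\cM_\theta(Z_k))$. This sequence is deterministic, and $\E|y_k|^2\ge f(\E[y_ky_k^T])\ge\rho^kf(y_0y_0^T)$.
\end{proof}

\section{Exactness of Lyapunov conditions}\label{sec:lyap}

\subsection{General result}

Let $f$ be an extremal function, and define
\[
v(y):=f(yy^T),\qquad g_0(z):=\max_\theta f(\cM_\theta(zz^T)),\qquad g_1(z):=\max_\theta\E v(H(\theta)z).
\]
The function $v\in\cW$ is nonzero and $v\le|\cdot|^2$. Jensen's inequality and \eqref{eq:eig} give
\begin{equation}\label{eq:chain}
g_1(y,u)\ge g_0(y,u)\ge\rs v(y).
\end{equation}
We say that $f$ is linear if $f(X)=\tr(PX)$ for some $P\succeq0$.

\begin{lemma}\label{lem:key}
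Let Assumption~\ref{as:1} hold.
\begin{enumerate}[(a)]
\item If $g_1\ge(1+\delta)g_0$, then every Lyapunov function has rate at least $(1+\delta)\rs$. This remains true if \eqref{eq:lyap} is only required on a dense subset of $\Theta$.
\item If $f$ is not linear, then $g_1\ge(1+\delta)g_0$ for some $\delta>0$.
\item If $f(X)=\tr(PX)$, then there are a gain $K$ and a probability measure $\mu$ on $\Theta$ such that, with $\rho=\rs$,
\begin{equation}\label{eq:saddle}
\max_\theta\E|H(\theta)(y,Ky)|_P^2\le\rho|y|_P^2\le\int\E|H(\theta)(y,u)|_P^2\,\mu(d\theta)\quad\text{for all }y,u.
\end{equation}
When $m=0$, there is a $\theta_0\in\Theta$ with $\E[H(\theta_0)^TPH(\theta_0)]=\rs P$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $V$ have rate $\rho$, and let $\beta\in[1,\infty)$ be the largest number such that $V_k(h_k)\ge\beta v(y_k)$ for all $k$ and $h_k$. Then $\rho V_k(h_k)\ge\beta\,\E v(H(\theta)z_k)$ for a dense set of $\theta$. By continuity and \eqref{eq:chain}, $\rho V_k(h_k)\ge\beta(1+\delta)\rs v(y_k)$. The maximality of $\beta$ gives $\rho\ge(1+\delta)\rs$.

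(b) Let $Nz\ne0$ and let $\theta$ attain $g_0(z)$. The matrix $X=\cM_\theta(zz^T)$ is positive definite, so $f$ has a subgradient $P$ at $X$. Thus $P\succeq0$ and $\tr(PY)\le f(Y)$ for all $Y\succeq0$, with equality at $X$. The function $w:=v-|\cdot|_P^2$ belongs to $\cW$, and
\begin{equation}\label{eq:jensen}
g_1(z)-g_0(z)\ge\E w(H(\theta)z).
\end{equation}
If $w$ were zero, then every $Y=\sum_iy_iy_i^T$ would satisfy $f(Y)\le\sum_iv(y_i)=\tr(PY)$, and $f$ would be linear. Hence $g_1(z)>g_0(z)$ by \eqref{eq:pos}. Both functions are continuous homogeneous functions of $Nz$, so compactness gives $\delta$.

(c) Let $Q_\theta=\E[H(\theta)^TPH(\theta)]\succeq cN$. Apply the minimax theorem \cite{Sion} to $\tr(QZ_K(I))$, which is convex in $K$ and linear in $Q$ on the compact convex hull of the $Q_\theta$. By \eqref{eq:eig} at $X=I$, there is a $\mu$ such that $Q_\mu=\int Q_\theta\,d\mu$ satisfies
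\[
\min_K\tr(Q_\mu Z_K(I))=\rs\tr P.
\]
The form $(y,u)^TQ_\mu(y,u)$ has a unique minimizer in $u$, of the form $u=Ky$. Write its minimum as $y^TSy$, so that $\tr S=\rs\tr P$. Equation \eqref{eq:eig} at $X=yy^T$ reads
\begin{equation}\label{eq:rank1}
\min_u\max_\theta\,(y,u)^TQ_\theta(y,u)=\rs|y|_P^2.
\end{equation}
Hence $S\preceq\rs P$, and equality of the traces gives $S=\rs P$. This is the second inequality of \eqref{eq:saddle}. A minimizer $u$ in \eqref{eq:rank1} then also minimizes the form $Q_\mu$, so $u=Ky$. This is the first inequality. When $m=0$, the two inequalities force $Q_\theta=\rs P$ on the support of $\mu$.
\end{proof}

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:1}, the following are equivalent:
\begin{enumerate}[(i)]
\item Lyapunov functions are exact, that is, $\rho_L=\rs$.
\item Quadratic functions and constant gains are exact, that is, $\rho_q=\rs$.
\item The inequalities \eqref{eq:saddle} hold for some $\rho>0$, some nonzero $P\succeq0$, some $K$ and some probability measure $\mu$.
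\end{enumerate}
When these statements fail, replacing $H$ by $sH$ with $1/\rho_L<s^2<1/\rs$ gives a mean-square exponentially stabilizable system for which no controller admits a Lyapunov function of rate at most one.
\end{theorem}
\begin{proof}
\textbf{Proof that (i) $\Rightarrow$ (iii).} By Lemma~\ref{lem:key}(a) and (b), $f$ is linear, and Lemma~\ref{lem:key}(c) applies.

\textbf{Proof that (iii) $\Rightarrow$ (ii).} Normalize $\tr P=1$. By \eqref{eq:saddle}, the function $\tr(PX)$ solves \eqref{eq:eig}, so $\rho=\rs$. By \eqref{eq:two} and \eqref{eq:saddle}, $\E|H(\theta)(y,Ky)|^2\le(nC\rs/c)|y|_P^2$. Hence a multiple of $P+\eps I$ defines a quadratic Lyapunov function of rate $\rs+O(\eps)$.

\textbf{Proof that (ii) $\Rightarrow$ (i).} This follows from $\rs\le\rho_L\le\rho_q$.

For the last assertion, multiply $y_k$ and $u_k$ by $s^k$, and $V_k$ by $s^{2k}$. This shows that $\rs$ and $\rho_L$ are both multiplied by $s^2$.
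\end{proof}

Statement (iii) is a saddle-point property: a constant gain is optimal, and independent random dwell-times with law $\mu$ are already as bad as the worst sequence.

\subsection{Ranged dwell-time}

Let $m=0$, and let $\rho_{\mathrm{cst}}$ be the maximum over $\theta\in\Theta$ of the spectral radius of $\cM_\theta$. This is the quantity computed by the constant dwell-time test of \cite{Briat16}. Agreement between this test and the LMI obviously proves that the LMI is exact. It turns out to be necessary as well.

\begin{corollary}\label{cor:ranged}
Under Assumption~\ref{as:1} with $m=0$, either $\rho_{\mathrm{cst}}=\rs=\rho_L=\rho_q$, or $\rho_{\mathrm{cst}}\le\rs<\rho_L\le\rho_q$.
\end{corollary}
\begin{proof}
We always have $\rho_{\mathrm{cst}}\le\rs$. If $\rho_L=\rs$, then Lemma~\ref{lem:key} shows that $\rs$ is an eigenvalue of the adjoint of some $\cM_{\theta_0}$, and Theorem~\ref{th:main} gives $\rho_q=\rs$.
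\end{proof}

The conservatism that no Lyapunov function can remove admits a lower bound in terms of the conservatism of the LMI. Let $\langle w\rangle$ be the mean of $w$ on the unit sphere.

\begin{proposition}
Let $m=0$. Suppose that there are $c_0,C_0>0$ such that $\E w(H(\theta)y)\ge c_0\langle w\rangle|y|^2$ and $\E|H(\theta)y|^2\le C_0|y|^2$ for all $w\in\cW$, $\theta$ and $y$. Then, for some $\gamma_n>0$ depending only on $n$,
\[
\frac{\rho_L}{\rs}-1\ \ge\ \gamma_n\Big(\frac{c_0}{C_0}\Big)^{(n+3)/2}\Big(\frac{\rho_q}{\rs}-1\Big)^{(n+1)/2}.
\]
\end{proposition}
\begin{proof}
Assumption~\ref{as:1} holds with $N=I$, and $(c_0/n)|y|^2\le\rs v(y)=g_0(y)\le C_0|y|^2$. Fix $z\ne0$, take $P$ and $w$ as in \eqref{eq:jensen}, and let $\eta\le1$ be the maximum of $w$ on the unit sphere. With $Q=P+\eta I$ we have $v\le|\cdot|_Q^2$. For all $\theta$ and $y$,
\[
\E|H(\theta)y|_Q^2\le\rs v(y)+\eta C_0|y|^2\le\rs(1+\eta nC_0/c_0)|y|_Q^2.
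\]
Therefore $\eta\ge\frac{c_0}{nC_0}(\rho_q/\rs-1)$.

Let $e$ be a unit vector with $w(e)=\eta$, and let $P'$ be a limit point of subgradients of $f$ at $ee^T+\eps I$ as $\eps\downarrow0$. Both $P$ and $P'$ lie between $0$ and $I$. Thus $D=P'-P$ satisfies $\|D\|\le1$ and $y^TDy\le w(y)\le\eta|y|^2$, with equality at $e$. In particular $De=\eta e$. On the spherical cap $\sin^2\angle(y,e)\le\eta/4$, it follows that $w(y)\ge\eta(1-\eta/4)-\eta/4\ge\eta/2$. Hence $\langle w\rangle\ge\gamma_n'\eta^{(n+1)/2}$ with $\gamma_n'>0$. By \eqref{eq:jensen}, $g_1(z)/g_0(z)-1\ge(c_0/C_0)\langle w\rangle$, and Lemma~\ref{lem:key}(a) concludes the proof.
\end{proof}

The hypothesis holds for \eqref{eq:sys} under the Lie algebra condition of Lemma~\ref{lem:support}(b) when $\E[J^TJ]\succ0$. Indeed, the densities $\varphi_\theta$, $\theta\in\Theta$, then dominate a common nonzero function that is invariant under left and right rotations.

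\subsection{Minimum dwell-time}

We keep $m=0$ and set $\cL P:=A^TP+PA+\sum_iE_i^TPE_i$ and $\cJ P:=\E[J^TPJ]$. Then $e^{t\cL}P=\E[\Phi(t)^TP\Phi(t)]$. The minimum dwell-time condition of \cite{Briat16} asks for $P\succ0$ such that
\begin{equation}\label{eq:lmi}
\cL P\prec0,\qquad\cJ e^{T\cL}P\prec P.
\end{equation}

\begin{define}\label{def:clock}
Let $\Theta$ be an interval, possibly unbounded. A \emph{clock-dependent Lyapunov function of rate} $\rho$ is a real-valued Borel function $V(\tau,x)\ge|x|^2$ such that
\[
\E V(\tau+s,\Phi(s)x)\le V(\tau,x),\qquad\E V(0,Jx)\le\rho V(\theta,x)
\]
for all $x$, all $0\le\tau\le\tau+s\le\sup\Theta$ and all $\theta\in\Theta$. The infimum of such rates is denoted by $\rho_c$.
\end{define}

Here $\tau$ is the time elapsed since the last impulse. For smooth $V$, the first inequality follows from the usual inequality on the generator.

For $\Theta=[T,\infty)$, let $T_\star$, $T_c$ and $T_q$ be the infima of the $T>0$ for which, respectively, $\rs<1$, $\rho_c<1$ and \eqref{eq:lmi} is feasible. A solution of \eqref{eq:lmi} gives, after scaling, the function $V(\tau,x)=x^T(e^{\max(T-\tau,0)\cL}P)x$. Hence $T_\star\le T_c\le T_q$.

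For a compact interval $\Theta$ and $w\in\cW$, let $\Pi_sw(x):=\E w(\Phi(s)x)$ and
\[
\cT w(x):=\max_{\theta,\theta'\in\Theta,\ \theta\le\theta'}\E\big[\max\{w,\Pi_{\theta'-\theta}w\}(\Phi(\theta)Jx)\big].
\]
This operator describes an opponent who looks at the state at time $\theta$ and then decides whether to trigger the impulse or to wait until $\theta'$. It maps $\cW$ into itself and is monotone and positively homogeneous. For the uniform norm on the unit sphere, it is continuous in $w$ and in the endpoints of $\Theta$. The next lemma requires no assumption on the noise.

\begin{lemma}\label{lem:T}
If $\cT^jw\ge\gamma^jw$ for some $j\ge1$, $\gamma>0$ and nonzero $w\in\cW$, then $\rho_c\ge\gamma$.
\end{lemma}
\begin{proof}
Let $V$ have rate $\rho$, and suppose that $V(\theta,\cdot)\ge\tilde w\in\cW$ for all $\theta\in\Theta$. The flow inequality gives $V(\theta,\cdot)\ge\max\{\tilde w,\Pi_{\theta'-\theta}\tilde w\}$. For any $\theta''\in\Theta$ we also have
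\[
\rho V(\theta'',x)\ge\E V(0,Jx)\ge\E V(\theta,\Phi(\theta)Jx).
\]
Thus $\rho V(\theta'',\cdot)\ge\cT\tilde w$. Apply this $j$ times, starting from the largest multiple $\beta w$ of $w$ that lies below all the $V(\theta,\cdot)$. We obtain $\rho^jV(\theta,\cdot)\ge\beta\gamma^jw$, so $\rho\ge\gamma$.
\end{proof}

\begin{theorem}\label{th:min}
Assume that $\sG$ acts transitively on lines, that the flow is mean-square stable and that $T_\star>0$. The following are equivalent:
\begin{enumerate}[(i)]
\item $T_c=T_\star$.
\item $T_q=T_\star$.
\item There exist $T>0$ and $P\succ0$ such that $\cJ e^{T\cL}P=P$ and $\cL P\preceq0$.
\end{enumerate}
When they hold, $T=T_\star$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:support}(a), $e^{t\cL}$ maps nonzero positive semidefinite matrices to positive definite ones for $t>0$. The implication (ii) $\Rightarrow$ (i) is immediate.

\textbf{Proof that (iii) $\Rightarrow$ (ii).} The constant dwell-time $T$ has rate at least one, so $T\le T_\star$. Stability of the flow gives $\cL P\ne0$. Hence $P-e^{s\cL}P=-\int_0^se^{t\cL}\cL P\,dt\succ0$ for $s>0$, and so $\cJ e^{(T+s)\cL}P\prec P$. Add to $P$ a small multiple of a matrix $P_0\succ0$ with $\cL P_0\prec0$. This solves \eqref{eq:lmi} at $T+s$, and therefore $T_q\le T$.

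\textbf{Proof that (i) $\Rightarrow$ (iii).} By stability of the flow, $T_\star$ is finite. By stability and \eqref{eq:two}, there is an $\ell>0$ such that $\cM_\theta(X)\preceq\cM_T(X)$ for all $X\succeq0$, all $T$ near $T_\star$ and all $\theta\ge T+\ell$. The rate $\rs$ is thus the same for $[T,\infty)$ and for $[T,T+\ell]$. It is continuous in $T$, because \eqref{eq:two} shows that a small shift of $\theta$ keeps $\cM_\theta(X)$ between $(1\pm o(1))\cM_\theta(X)$, uniformly. Hence $\rs=1$ for $\Theta=[T_\star,T_\star+\ell]$.

Let $f$ and $v$ correspond to this $\Theta$, and suppose that (iii) fails. We claim that
\begin{equation}\label{eq:strict}
\cT v(x)>v(x)\quad\text{whenever }Nx\ne0.
\end{equation}
If $f$ is not linear, this follows from $\cT v\ge g_1$ and Lemma~\ref{lem:key}(b). Otherwise $v=|\cdot|_P^2$, and $\cJ e^{\theta_0\cL}P=P$ for some $\theta_0\in\Theta$. There are two cases.

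If $s:=\theta_0-T_\star>0$, the choice $(\theta,\theta')=(T_\star,\theta_0)$ gives
\[
\cT v(x)\ge v(x)+\E(v-\Pi_sv)^+(H(T_\star)x).
\]
The function $(v-\Pi_sv)^+$ is nonzero, since otherwise $P\preceq e^{ks\cL}P\to0$ as $k\to\infty$. Now \eqref{eq:pos} gives \eqref{eq:strict}.

If $\theta_0=T_\star$, then $\cL P\not\preceq0$, since otherwise $P\succeq e^{\cL}P\succ0$ and (iii) would hold. So $(\Pi_sv-v)^+$ is nonzero for small $s>0$. The choice $(\theta,\theta')=(T_\star,T_\star+s)$ gives \eqref{eq:strict} in the same way.

Both sides of \eqref{eq:strict} are continuous homogeneous functions of $Nx$. By compactness, $\cT v\ge v$ still holds when $\Theta$ is shifted by a small $\eps>0$. Lemma~\ref{lem:T} then gives $T_c\ge T_\star+\eps$.
\end{proof}

\subsection{Application to switched systems}

Consider the system
\begin{equation}\label{eq:sw}
dx=A_{\sigma(t)}x\,dt+\textstyle\sum_iE_ix\,dW_i,
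\end{equation}
where $\sigma$ is an arbitrary deterministic piecewise constant signal with finitely many modes. Let $\cL_j$ be the operator $\cL$ of mode $j$, and let $\lambda_j$ be its spectral abscissa. We define three exponents:
\begin{itemize}
\item $\lambda_\star$ is the infimum of the $\lambda$ such that $e^{-\lambda t}\E|x(t)|^2$ is bounded uniformly in $t$, $\sigma$ and $|x(0)|\le1$;
\item $\lambda_L$ is the infimum of the $\lambda$ for which some real-valued Borel function $V\ge|\cdot|^2$ satisfies $\E V(x(t))\le e^{\lambda t}V(x(0))$ along each mode;
\item $\lambda_q$ is the infimum of the $\lambda$ for which some $P\succ0$ satisfies $\cL_jP\preceq\lambda P$ for all $j$.
\end{itemize}
Without noise, $\lambda_L=\lambda_\star$ by the classical converse theorem \cite{MP}.

\begin{theorem}\label{th:sw}
If $\sG$ acts transitively on lines, then the following are equivalent: (i) $\lambda_L=\lambda_\star$; (ii) $\lambda_q=\lambda_\star$; (iii) $\lambda_q=\max_j\lambda_j$.
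\end{theorem}
\begin{proof}
Since $\max_j\lambda_j\le\lambda_\star\le\lambda_L\le\lambda_q$, it suffices to prove that (i) implies (iii). Fix $\eps>0$. Let $\Theta$ be the set of measurable maps from $[0,\eps]$ to the convex hull of the $A_j$, with the weak-$*$ topology. It is compact and metrizable, and the switching signals are dense in it. Let $\Phi_\theta$ be the fundamental solution with drift matrix $\theta(t)$, and set $H(\theta)=\Phi_\theta(\eps)$.

If $\theta^l\to\theta$, then $\int_0^t(\theta^l-\theta)\Phi_\theta\,ds\to0$ pathwise, and in mean square by dominated convergence. Gronwall's lemma then shows that $H$ is mean-square continuous. By density, $\rs=e^{\lambda_\star\eps}$. Assumption~\ref{as:1} holds with $N=I$, by the argument of Lemma~\ref{lem:support}(a).

Under (i), Lemma~\ref{lem:key} gives $P_\eps\succeq0$ of trace one such that $\E[H(\theta)^TP_\eps H(\theta)]\preceq e^{\lambda_\star\eps}P_\eps$ for all $\theta$, with equality for some $\theta$. The left-hand side equals $P_\eps+\eps\bar\cL P_\eps+O(\eps^2)$ uniformly, where $\bar\cL$ is the convex combination of the $\cL_j$ given by the mean of $\theta$. Let $\eps\to0$ along a suitable sequence. We obtain a nonzero $P\succeq0$ with $\cL_jP\preceq\lambda_\star P$ for all $j$. Equality holds for a convex combination, and hence for some mode. Finally, $e^{\lambda_\star}P\succeq e^{\cL_j}P\succ0$. Thus $\lambda_q\le\lambda_\star\le\max_j\lambda_j$.
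\end{proof}

For instance, take a stable planar pair without a common quadratic Lyapunov function \cite{DM}, and add a small skew-symmetric $E_1\ne0$. Stability persists and the LMI remains infeasible, so $\lambda_\star<\lambda_L$. After adding a suitable multiple of $I$ to both drifts, the system is mean-square exponentially stable under arbitrary switching, yet $\lambda_L>0$.

\subsection{Example}

The gap can be arbitrarily large, even in the plane with one Wiener process. For $a>0$, let
\[
A=-(a+\tfrac12)I,\qquad E_1=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad J=\begin{bmatrix}0&0\\\sqrt2&0\end{bmatrix}.
\]
Then $\Phi(t)=e^{-at}e^{W_1(t)E_1}$. From one impulse to the next, the first coordinate $x_1$ is multiplied by $-\sqrt2e^{-a\theta}\sin W_1(\theta)$. The second moment of this factor is $e^{-2a\theta}(1-e^{-2\theta})$. Hence $\E|x(t)|^2\le2e^{-2at}|x(0)|^2$ for every deterministic impulse sequence, and $T_\star=0$.

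Let $V$ be a clock-dependent Lyapunov function of rate $\rho$ for $[T,\infty)$. Let $\beta$ be the largest number such that $V(\theta,x)\ge\beta x_1^2$ for all $\theta\ge T$. For a stopping time $\tau\ge T$ with finitely many values, optional stopping gives $\rho V(\theta,x)\ge2\beta x_1^2\,\E[e^{-2a\tau}\sin^2W_1(\tau)]$. Therefore
\[
\rho\ge2\,\E[e^{-2a\tau}\sin^2W_1(\tau)].
\]
By approximation, this holds for the first time after $T$ at which $\sin^2W_1=1$. That time is an exit time from an interval of length $\pi$, so $\rho\ge2e^{-2aT}/\cosh(\pi\sqrt a)$. Taking also $P=I$ in \eqref{eq:lmi}, we find
\[
\frac1{2a}\log\frac2{\cosh(\pi\sqrt a)}\le T_c\le T_q\le\frac{\log2}{2a}.
\]
For $a=0.01$, the true minimum dwell-time is zero, the LMI gives at most $35$, and no clock-dependent Lyapunov function gives less than $32$.

\section{Mean-square stabilization by static feedback}\label{sec:static}

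We now compare the rates that controllers actually achieve, whether or not a Lyapunov function exists. Let $\rho_s$ be the infimum of the rates achieved by laws $u_k=\kappa(y_k)$, where $\kappa$ is any Borel map. Let $\rho(K)$ be the value of $\rs$ for the closed loop with constant gain $K$, and let $\rlin=\inf_K\rho(K)$. Then $\rs\le\rho_s\le\rlin$.

\begin{theorem}\label{th:static}
Under Assumption~\ref{as:2}, $\rho_s=\rs$ if and only if $\rlin=\rs$. Moreover, if $\rlin>\rs$, then there is an interval of values of $s$ for which the system defined by $sH$ is mean-square exponentially stabilized by a linear controller with memory, but by no static Borel feedback.
\end{theorem}

The proof has two ingredients. A nearly optimal law must be close to a linear one in mean square. Because the transition laws are equivalent, such a law then inherits the bad dwell-time sequences of that linear law. The next lemma makes the second point precise. Given $z_0$ and $\theta_0,\dots,\theta_L$, put $y_1=\tilde y_1=H(\theta_0,\omega_0)z_0$. For $k\ge1$, continue $y_k$ with the law $\kappa$ and $\tilde y_k$ with the gain $K$.

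\begin{lemma}\label{lem:approx}
Let Assumption~\ref{as:2} hold, and fix $L\ge1$ and $R,\eps>0$. There is an $\eta>0$ such that, for all $z_0\ne0$, $\theta_0,\dots,\theta_L\in\Theta$, $\|K\|\le R$ and Borel $\kappa$, the inequality $\E|\kappa(y_1)-Ky_1|^2\le\eta|z_0|^2$ implies
\[
\E(e^Ty_{L+1})^2\ge\E(e^T\tilde y_{L+1})^2-\eps|z_0|^2\quad\text{for all unit vectors }e.
\]
\end{lemma}
\begin{proof}
Suppose that there are counterexamples, indexed by $j$, with $\eta_j\to0$. Replacing $\kappa_j(y)$ by $\kappa_j(|z_0^j|y)/|z_0^j|$, we may assume that $|z_0^j|=1$. Along a subsequence, $z_0^j$, $\theta_k^j$, $K_j$ and $e_j$ converge to limits $z_0$, $\theta_k$, $K$ and $e$. Let $\nu_k$, $k\ge1$, be the laws of the states of the limiting linear loop. They are absolutely continuous, and $\nu_1$ is equivalent to the Lebesgue measure.

The law of $y_1^j$ tends to $\nu_1$ in total variation. Hence $\kappa_j(y)\to Ky$ in $\nu_1$-measure and, along a further subsequence, for Lebesgue almost every $y$. For such $y\ne0$, the law of $H(\theta_k^j)(y,\kappa_j(y))$ tends to that of $H(\theta_k)(y,Ky)$ in total variation. By induction on $k$ and dominated convergence, the law of $y_k^j$ tends to $\nu_k$ in total variation. Truncation then gives
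\[
\liminf_j\E(e_j^Ty^j_{L+1})^2\ge\int(e^Ty)^2\,d\nu_{L+1}=\lim_j\E(e_j^T\tilde y^j_{L+1})^2,
\]
where the equality follows from the continuity of $\cM_\theta$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:static}]
If $\rlin=\rs$, then clearly $\rho_s=\rs$. Suppose that $\rlin>\rs$. Let $f$ be an extremal function, and let $b=c/C$ with the constants of \eqref{eq:two}, where $N=I$. Fix $L$ with $b^2(\rlin/\rs)^L\ge4$, and set
\[
C_1=2\rs/b,\qquad R=\sqrt{C_1/c},\qquad\eps=c\rs^L.
\]
Let $\eta$ be given by Lemma~\ref{lem:approx}. Let $C_2$ be such that $\E|\tilde y_{L+1}|^2\le C_2|z_0|^2$ in that lemma, for all dwell-times and all $\|K\|\le R$. Choose $\delta\in(0,1)$ with $\delta C_1C_2\le b\eta\eps$.

Fix a Borel law $\kappa$ and a nonzero initial state. We may assume that all second moments are finite. Suppose that the dwell-times have been chosen up to some step, which we relabel as step $0$. Thus $z_0$ is now random and $\theta_0$ is fixed. Write $X_k=\E[y_ky_k^T]$ and $Z_k=\E[z_kz_k^T]$. We claim that there are $l\in\{1,L\}$ and $\theta_1,\dots,\theta_l$ such that
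\begin{equation}\label{eq:gain}
f(X_{l+1})\ge(1+\delta)\rs^lf(X_1).
\end{equation}
Assume that this is impossible with $l=1$.

\textbf{The law is almost linear.} We have $\max_\theta f(\cM_\theta(Z_1))\le(1+\delta)\rs f(X_1)$. By \eqref{eq:f}, this gives $\tr Z_1\le C_1\tr Z_0$. Decompose $Z_1$ as in \eqref{eq:schur}, so that $\tr\Delta=\E|\kappa(y_1)-Ky_1|^2$. Since $X_1\succeq c(\tr Z_0)I$ and $\tr(KX_1K^T)\le\tr Z_1$, we have $\|K\|\le R$. By \eqref{eq:two},
\[
\cM_\theta(Z_1)\succeq\cM_\theta(Z_K(X_1))+c(\tr\Delta)I\succeq\Big(1+b\frac{\tr\Delta}{\tr Z_1}\Big)\cM_\theta(Z_K(X_1)).
\]
Apply $f$, maximize over $\theta$ and use \eqref{eq:eig}. This yields $\tr\Delta\le(\delta C_1/b)\tr Z_0$.

\textbf{A bad sequence for the linear law.} Let $f_K$ be an extremal function of the closed loop with gain $K$, and let $\tilde X_k=\E[\tilde y_k\tilde y_k^T]$. By \eqref{eq:eig} for that loop, there are $\theta_1,\dots,\theta_L$ with $f_K(\tilde X_{L+1})=\rho(K)^Lf_K(X_1)$. By \eqref{eq:f}, the ratio $f/f_K$ lies in $[b,1/b]$ at $X_1$ and at $\tilde X_{L+1}$. Hence $f(\tilde X_{L+1})\ge4\rs^Lf(X_1)$.

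\textbf{The same sequence is bad for $\kappa$.} Let $\mathcal E$ be the event
\[
\E\big[\,|\kappa(y_1)-Ky_1|^2\ \big|\ z_0\big]>\eta|z_0|^2.
\]
Then $\E[|z_0|^2\mathbf1_{\mathcal E}]\le\tr\Delta/\eta\le(\eps/C_2)\tr Z_0$. Condition on $z_0$, use Lemma~\ref{lem:approx} outside $\mathcal E$, and use the definition of $C_2$ on $\mathcal E$. We obtain $\tilde X_{L+1}\preceq X_{L+1}+2\eps(\tr Z_0)I$. Since $c\tr Z_0\le f(X_1)$,
\[
f(X_{L+1})\ge4\rs^Lf(X_1)-2\eps\tr Z_0\ge2\rs^Lf(X_1).
\]
This proves \eqref{eq:gain}.

Concatenating such blocks gives a deterministic sequence along which $f(X_k)/\rs^k$ gains a factor $1+\delta$ in every block of at most $L$ steps. As $\delta$ and $L$ do not depend on $\kappa$, we conclude that $\rho_s\ge(1+\delta)^{1/L}\rs$.

For the last assertion, replace $H$ by $sH$, with $s$ in a compact neighborhood of $\rs^{-1/2}$ in $(0,\infty)$. The rates $\rs$ and $\rlin$ are multiplied by $s^2$, while $b$ and $L$ are unchanged. The number $\eta$ can be chosen independently of $s$, by including $s$ among the convergent parameters in Lemma~\ref{lem:approx}. The same is then true of $\delta$. It suffices to take $(1+\delta)^{-1/L}<s^2\rs<1$ in that neighborhood and to use the controller of Lemma~\ref{lem:ext}.
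\end{proof}

\subsection{Example}

Let $p_1,p_2,p_3\in\R^2$ be unit vectors with zero sum. Consider the three-mode system
\begin{equation}\label{eq:ex}
y_{k+1}=p_j(p_j^Ty_k-u_k)+\eps\Gamma_kz_k,\qquad j=\theta_k\in\{1,2,3\},
\end{equation}
where $0<\eps\le1/5$ and the $\Gamma_k$ are independent standard Gaussian $2\times3$ matrices. Assumption~\ref{as:2} holds. Any gain $K$ satisfies $Kp_j\le0$ for some $j$. Under that constant mode and with $y_0=p_j$, we have $\E y_k=(1-Kp_j)^kp_j$. Thus $\rlin\ge1$.

Now let $i$ be the previous mode, and let $q_i$ be a unit vector orthogonal to $p_i$. Use $u=p_i^Ty/4$ and $V_i(y)=(p_i^Ty)^2+4(q_i^Ty)^2$. For every $j$,
\[
(p_j^Ty-u)^2\le\Big(\tfrac34|p_i^Ty|+\tfrac{\sqrt3}2|q_i^Ty|\Big)^2\le\tfrac34V_i(y).
\]
The noise contributes $5\eps^2|z|^2\le6\eps^2V_i(y)$ to the next value of $\E V_j$. Hence $\rs\le\frac34+6\eps^2<1$. By Theorem~\ref{th:static}, a scalar multiple of \eqref{eq:ex} is stabilizable with memory but not by static feedback. For $\eps=0$, this is impossible by \cite{ADG}.

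The phenomenon also occurs for \eqref{eq:sys}. Take a state $(y^1,y^2,y^3)\in\R^6$. At an impulse, replace its blocks by the three vectors $\pm p_j(p_j^Ty^1-u)$, with independent symmetric random signs. Let $e^A$ permute the blocks cyclically, and order the vectors so that the dwell-time $j\in\Theta=\{1,2,3\}$ brings the $j$th one to the first position. The blocks are uncorrelated, so the argument above, applied to second moments, gives $\rlin\ge1$. The functions $V_i(y^1)+\frac1{10}(|y^2|^2+|y^3|^2)$ give $\rs\le0.9$.

Finally, add a small independent Gaussian matrix to $[\,J\ \ B\,]$, and add small diffusion matrices as in Lemma~\ref{lem:support}(b). Assumption~\ref{as:2} then holds. These terms only increase the second moments under linear feedback, and they preserve the strict Lyapunov inequalities. So we still have $\rs<1\le\rlin$.

\section{Application to aperiodic sampled-data systems}\label{sec:sd}

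We consider the sampled-data model of \cite{Briat16}, allowing several state noises:
\begin{equation}\label{eq:sd}
dx=(Ax+Bu_k)\,dt+\textstyle\sum_{i=1}^rE_ix\,dW_i+\alpha Bu_k\,dW_0,\qquad t\in(t_k,t_{k+1}].
\end{equation}
Here $B$ is deterministic with full column rank, $\alpha\in\R$, $W_0$ is a further independent Wiener process, and $\Theta=[T_{min},T_{max}]$. The samples $y_k=x(t_k)$ obey \eqref{eq:dt}.

For $z_k\ne0$ and $t>0$, the support of $x(t_k+t)$ contains a nonzero orbit of $\sG$. To see this, use the controlled paths of the support theorem. The path with zero controls is nonzero at some earlier time. Applying different elements of $\sG$ at that time gives different endpoints, one of which is nonzero. A last element of $\sG$ can then be applied at the final time.

Consequently, Assumption~\ref{as:1} holds with $N=I$ when $\sG$ is transitive on lines. Theorem~\ref{th:main} then characterizes the exactness of Lyapunov-based sampled-data design.

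For clock-dependent functions we can say more. With $u_k=Kx(t_k)$, the system \eqref{eq:sd} is an impulsive system with state $(x,u)$ and jump $(x,u)\mapsto(x,Kx)$. Definition~\ref{def:clock} therefore applies to functions $V(\tau,x,u)$.

\begin{theorem}\label{th:sd}
Assume that $\sG$ acts transitively on $\R^n\setminus\{0\}$, that $0<T_{min}<T_{max}$ and that $K\ne0$. If $\rho(K)\le1$, then $\rho_c>\rho(K)$.

Moreover, suppose that the maximal sampling interval $\bar T=\sup\{T_{max}:\rho(K)<1\}$ satisfies $T_{min}<\bar T<\infty$. Then there is a $T'<\bar T$ such that $\rho_c\ge1$ for all $T_{max}\ge T'$.
\end{theorem}
\begin{proof}
Let $\rho=\rho(K)$, and let $f$ and $v$ correspond to the closed loop of the samples. Regard $v$ as a function of $(x,u)$ that does not depend on $u$. Then $\cT v$ does not depend on $u$ either, and $\cT v\ge g_1\ge\rho v$. If $w=\cT v-\rho v$ is nonzero, then \eqref{eq:pos} gives
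\begin{equation}\label{eq:T2}
\cT^2v(x)\ge\rho^2v(x)+c_w|x|^2\ge(\rho^2+c_w)v(x),
\end{equation}
and Lemma~\ref{lem:T} yields $\rho_c>\rho$. It remains to exclude $\cT v=\rho v$.

Suppose that this equality holds. By Lemma~\ref{lem:key}, $v=|\cdot|_P^2$ and there is a $\theta_0\in\Theta$ such that $\E|x(\theta_0)|_P^2=\rho|x_0|_P^2$ for all $x_0$. By \eqref{eq:two}, $P\succ0$. It\^o's formula gives $\Pi_sv=v+sd+o(s)$, where
\[
d(x,u)=x^T(\cL P)x+2x^TPBu+\alpha^2|Bu|_P^2.
\]
Fix $x_0$ with $u=Kx_0\ne0$. Then $PBu\ne0$, and $x(t)$ has full support in $\R^n$ for $t>0$.

If $\theta_0<T_{max}$, the choice $(\theta,\theta')=(\theta_0,\theta_0+s)$ in $\cT v=\rho v$ forces $\Pi_sv(\cdot,u)\le v$ on $\R^n$ for small $s$. Hence $d(\cdot,u)\le0$. Since $d(0,u)\ge0$, the origin maximizes $d(\cdot,u)$. This gives $PBu=0$, a contradiction.

If $\theta_0=T_{max}$, the choice $(\theta_0-s,\theta_0)$ similarly forces $d(\cdot,u)\ge0$. On the other hand,
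\[
\int_0^{\theta_0}\E\,d(x(t),u)\,dt=(\rho-1)|x_0|_P^2\le0.
\]
So $d(\cdot,u)$ vanishes identically, and again $PBu=0$. This proves the first assertion.

As in the proof of Theorem~\ref{th:min}, $\rho(K)$ is continuous in $T_{max}$. It thus equals one at $\bar T$, where \eqref{eq:T2} holds with $\rho=1$. By continuity, $\cT^2v\ge v$ persists with the same $v$ for some $T_{max}=T'<\bar T$. Lemma~\ref{lem:T} concludes the proof, since $\rho_c$ is nondecreasing in $T_{max}$.
\end{proof}

In the ranged dwell-time LMI of \cite{Briat16}, the argument of the Lyapunov matrix plays the role of the time remaining until the next sample. That condition therefore falls under Theorem~\ref{th:main} rather than Theorem~\ref{th:sd}.

\section{Conclusion}

When the multiplicative noise reaches every direction, the quadratic dwell-time conditions are exact precisely in the cases described above. In all other cases, no Lyapunov function in the classes considered removes their conservatism. Under the density assumption, static nonlinear feedback likewise cannot reach the optimal rate unless constant gains do. An exact certificate and an optimal controller still exist, but they are built on the second moment of the state.

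Degenerate noises that preserve a cone of directions, continuously updated inputs, mode-dependent diffusion matrices in continuous time, and certificates that look a finite number of dwell-times ahead are not treated here.

\end{document}
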